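# A SHORT PROOF OF THE ERROR BOUNDS FOR DANTZIG-TYPE MULTIPLE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give an elementary proof of the main theorem of Park, He and Zhou (2017) on joint quantile regression with high-dimensional covariates. Hoeffding's inequality controls the loss on a lattice, and a randomized reflection extends the lower bound to the whole parameter space by convexity. No symmetrization, contraction principle, chaining, or concentration inequality for suprema is needed. The printed theorem omits a growth condition and treats as absolute a constant that depends on the error density. We correct both points and show by example that the statement is false without either correction.

*Key words and phrases:* Convexity, fused lasso, high dimensional data, quantile regression, randomized rounding.

## 1. Introduction

Quantile regression at several levels describes how covariates act on different parts of a conditional distribution. When covariates outnumber observations, separate fits may select very different models at nearby levels. Park, He and Zhou (2017), hereafter PHZ, address this by minimizing a weighted fused lasso penalty subject to a loss constraint at each level. Their Theorem 1 bounds the estimation error and the total size of the spurious coefficients and jumps, and their selection results build on it.

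The main difficulty in such theorems is to bound a nonsmooth empirical loss from below, uniformly in the parameter. There are two established approaches. Van de Geer (2008) and Belloni and Chernozhukov (2011) combine symmetrization, the contraction principle (Ledoux and Talagrand (1991)), and exponential bounds for a supremum. Wang (2013) and Dedieu (2019) use nets of sparse vectors and split the error into blocks. The latter bounds involve an upper sparse eigenvalue of the design, which is absent from the theorem of PHZ. The original proof is in a supplement that we were unable to consult, so our comparison is with these published arguments.

In this paper, we replace that machinery by one inequality. If $L$ is convex and $Z,Z'$ are independent random vectors with mean $\delta$, then
$$L(\delta)\ \ge\ 2\,EL(Z)-EL(2Z-Z'). \tag{1.1}$$
When $Z$ and $Z'$ lie on a lattice, so does $2Z-Z'$. It then suffices to control $L$ at lattice points, which takes a union bound.

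The ingredients have precedents. Pollard (1991) obtains lower bounds from grid values in his proof of the convexity lemma, and (1.1) is a randomized version of that idea. Approximation by sampling is due to Maurey (Pisier (1981)), and Oliveira (2013) uses it to extend lower bounds for quadratic forms beyond sparse vectors. Random discretization with a complexity charge proportional to the $\ell_1$ norm appears in Barron et al. (2008) and Chatterjee and Barron (2014). Our deterministic steps follow the cone and localization arguments of Bickel, Ritov and Tsybakov (2009), Belloni and Chernozhukov (2011), and Rudelson and Zhou (2013). The contribution is the use of (1.1) in place of the empirical process argument.

Section 2 recalls the estimator, and Section 3 states the results. Section 4 shows why the printed statement needs two corrections, and Section 5 concludes. All proofs are in the Supplementary Materials, included below.

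## 2. Model and Method

The design $X=(x_1,\ldots,x_n)^T\in\mathbb R^{n\times p}$ is fixed, with columns of Euclidean norm $\sqrt n$. The responses are independent and, at levels $0<\tau_1<\cdots<\tau_K<1$,
$$y_i=x_i^T\beta(\tau_k)+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le0)=\tau_k .$$
Write $T^{(k)}$ and $B^{(k)}$ for the supports of $\beta(\tau_k)$ and $\beta(\tau_k)-\beta(\tau_{k-1})$, and let $s_0=\max_k|T^{(k)}|$, with $1\le s_0<p$. PHZ assume $n\vee K=o(p)$. We need only $p\ge n\vee K\vee 8$.

Given nonnegative weights and $\lambda\ge0$, the estimator $[\hat\beta^{(1)},\ldots,\hat\beta^{(K)}]$ is any minimizer of
$$\sum_{k=1}^K\sum_{j=1}^p w_j^{(k)}|\beta_j^{(k)}|+\lambda\sum_{k=2}^K\sum_{j=1}^p v_j^{(k)}\frac{|\beta_j^{(k)}-\beta_j^{(k-1)}|}{\tau_k-\tau_{k-1}} \tag{2.1}$$
subject to
$$F_k(\beta^{(k)}):=\frac1n\sum_{i=1}^n\rho_{\tau_k}(y_i-x_i^T\beta^{(k)})\le r_k\quad(k=1,\ldots,K), \tag{2.2}$$
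where $\rho_\tau(t)=t(\tau-1\{t\le0\})$. Its spurious coefficients and jumps are measured by
$$S_1=\sum_{k=1}^K\big\|\hat\beta^{(k)}_{(T^{(k)})^c}\big\|_1,\qquad S_2=\lambda\sum_{k=2}^K\frac{\big\|(\hat\beta^{(k)}-\hat\beta^{(k-1)})_{(B^{(k)})^c}\big\|_1}{\tau_k-\tau_{k-1}} .$$

### 2.1. Notations

The vector $\delta_J$ equals $\delta$ on $J$ and zero elsewhere. We call $w_j^{(k)}$ *active* if $j\in T^{(k)}$, and $v_j^{(k)}$ *active* if $j\in B^{(k)}$. The other weights are *inactive*.

Table 1. Summary of notation.

| Symbol | Definition |
|---|---|
| $\Vert\delta\Vert_X$ | $\Vert X\delta\Vert_2/\sqrt n$ |
| $\mu$ | $\sqrt{(\log p)/n}$ |
| $D_k(\delta)$ | $F_k(\beta(\tau_k)+\delta)-F_k(\beta(\tau_k))$ |
| $d$ | $\min_{k\ge2}(\tau_k-\tau_{k-1})$, or $\infty$ if $K=1$ |
| $W$ | largest weight |
| $W_1$ | largest active weight |
| $W_2$ | smallest inactive weight |
| $c_0$ | $(W_1+2\lambda W/d)/(W_2-2\lambda W/d)$ |

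## 3. Theoretical Properties

### 3.1. Conditions

Define
$$k(s,c)=\inf\frac{\|\delta\|_X}{\|\delta_J\|_2},\qquad q(s,c)=\inf\frac{\|\delta\|_X^3}{n^{-1}\|X\delta\|_3^3},$$
where the infima are over $|J|\le s$ and $\delta\ne0$ with $\|\delta_{J^c}\|_1\le c\|\delta_J\|_1$. The conditions RE$(s,c)$ and RNI$(s,c)$ require $k(s,c)>0$ and $q(s,c)>0$, respectively. Both quantities are nonincreasing in $s$. We abbreviate $\kappa=k(s_0,c_0)$ and $q=q(s_0,c_0)$.

**Condition 1.** [On the conditional density] Each $y_i$ has a continuously differentiable density $f_i$ with $f_i\le\overline f$, $|f_i'|\le\overline f$, and $f_i(x_i^T\beta(\tau_k))\ge\underline f>0$ for all $k$.

**Condition 2.** [On the weights] $W_2>0$ and $W_2\ge2.5\,\lambda W/d$.

**Condition 3′.** [On the growth rate] $512(1+c_0)\sqrt{s_0\log p/n}\le\kappa q\underline f^2/\overline f$.

Conditions 1 and 2 are those of PHZ. Condition 3′ has the form of the growth condition in Theorem 2 of Belloni and Chernozhukov (2011). When $c_0,\overline f$ are bounded and $\kappa,q,\underline f$ are bounded away from zero, it follows for large $n$ from Condition 3 of PHZ, which is $s_0\log p=o(n)$.

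### 3.2. Main results

The probabilistic content is in the following bound.

**Lemma 1.** *Under Condition 1, with probability at least $1-1/p$, for all $k$ and all $\delta\in\mathbb R^p$,*
$$D_k(\delta)\ge\frac{5\underline f}{12}\|\delta\|_X^2-\frac{\overline f}{6n}\|X\delta\|_3^3-32\mu\|\delta\|_1. \tag{3.1}$$

For $\eta\ge0$, let $\mathcal E_\eta$ be the event that $0\le r_k-F_k(\beta(\tau_k))\le\eta$ for all $k$, and put
$$\Delta=\frac{\sqrt{1+c_0}}{\kappa}\left\{\frac{192(1+c_0)}{\kappa\underline f}\sqrt{\frac{s_0\log p}{n}}+\sqrt{\frac{6\eta}{\underline f}}\right\}.$$

**Theorem 1.** *Assume Conditions 1, 2 and 3′, RE$(s_0,c_0)$, and RNI$(s_0,c_0)$, and let $0\le\eta<9\underline f^3q^2/(32\overline f^2)$. With probability at least $1-1/n-\mathbb P(\mathcal E_\eta^c)$, every solution of (2.1)–(2.2) satisfies*
$$\max_k\|\hat\beta^{(k)}-\beta(\tau_k)\|_2\le\Delta,\qquad S_1+S_2\le3\frac{W_1}{W_2}K\sqrt{s_0}\,\Delta. \tag{3.2}$$
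*In particular, under RE$(2s_0,c_0)$,*
$$\max_k\|\hat\beta^{(k)}-\beta(\tau_k)\|_2\le\xi_1\sqrt{\frac{s_0\log p}{n}+\eta}, \tag{3.3}$$
$$S_1\vee S_2\le\xi_1\frac{W_1}{W_2}K\sqrt{s_0}\left(\sqrt{\frac{s_0\log p}{n}}+\sqrt\eta\right), \tag{3.4}$$
*where*
$$\xi_1=\frac{2(1+c_0)^2}{k(2s_0,c_0)\sqrt{\underline f}}\left\{1+\frac{2C_1}{k(s_0,c_0)}\right\},\qquad C_1=2+\frac{144}{\sqrt{\underline f}}.$$

**Remark 1.** Inequalities (3.3) and (3.4) are the two conclusions of Theorem 1 of PHZ, with the same probability. Their design conditions, imposed at $2s_0$, imply ours, and their whole range of $\eta$ is covered because $q\ge q(2s_0,c_0)$. Their statement, however, lists no growth condition and calls $C_1$ absolute. We do not prove that literal statement, since Section 4 shows that it is false on both counts.

**Remark 2.** The event in Lemma 1 does not involve the weights, $\lambda$, or $r_k$, and the rest of the proof is deterministic. These inputs, and hence $c_0$, may therefore depend on the data, provided the hypotheses hold.

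## 4. Theoretical Properties (continued)

In both examples, $K=s_0=1$, $\tau_1=1/2$, and all weights equal one, so Condition 2 holds and $c_0=1$. We take $\beta(1/2)=be_1$, $r_1=F_1(be_1)$, and $\eta=n^{-2}$, where $e_j$ is the $j$th coordinate vector. Then $\mathcal E_\eta$ always occurs.

For $\sqrt n\le m\le n$, let the columns of $H$ be a maximal family in $\{-1,1\}^m$ whose pairwise inner products are at most $m/100$ in absolute value. Let $X$ be $\sqrt{n/m}\,H$ with $n-m$ zero rows appended. For large $n$, both examples satisfy every printed hypothesis of Theorem 1 of PHZ. Section S3 verifies this and the claims below.

**Example 1.** (A growth condition is necessary.) Let $b=n$, and let the errors be independent with law
$$0.001\,N(0,1)+0.4995\,N(n^3,1)+0.4995\,N(-n^3,1).$$
The estimation error is at least $n/2$ with probability tending to one, while the right side of (3.3) is bounded for any fixed $C_1$. For $m=n$, the quantities $\kappa,q,\underline f$ are bounded away from zero. For $m=\lceil\sqrt n\rceil$, we have $s_0\log p=o(n)$. In both cases Condition 3′ fails by only a constant factor.

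**Example 2.** ($C_1$ cannot be absolute.) Let $m=n$ and keep only the first $p=n^2$ columns. Take independent $N(0,\sigma^2)$ errors, with $\sigma\ge1$ fixed, and $b=\sigma\sqrt{(\log n)/n}$. Condition 3′ holds for large $n$, but (3.3) can hold with probability $1-1/n$ only if $1+C_1\ge c\,\underline f^{-1/2}$, where $c>0$ is absolute.

## 5. Conclusion

The error bounds for Dantzig-type multiple quantile regression follow from the inequalities of Hoeffding and Jensen. Convexity does the work usually assigned to the contraction principle. The resulting bound (3.1) holds on all of $\mathbb R^p$, has explicit constants, and requires nothing of the design beyond column normalization.

## Supplementary Materials

The proofs in S1 and S2 use one concentration result (Hoeffding (1963)). If $Y_1,\ldots,Y_n$ are independent and $Y_i$ lies in a fixed interval of length $a_i$, then for $t>0$,
$$\mathbb P\left(\Big|\frac1n\sum_i(Y_i-EY_i)\Big|>t\right)\le2\exp\left(-\frac{2n^2t^2}{\sum_ia_i^2}\right).$$

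### S1. Proof of Lemma 1

**Step 1. A convex minorant.** We first cap the curvature of the expected loss at $\underline f$. This serves only to keep $\overline f$ out of $\Delta$. Let $g(t)=(\underline f-\overline f|t|)_+$, and define $\varphi$ by $\varphi''=g$ and $\varphi(0)=\varphi'(0)=0$. Then
$$0\le\varphi''\le\underline f,\qquad \varphi(u)\ge\underline fu^2/2-\overline f|u|^3/6. \tag{S.1}$$
By Condition 1, $\epsilon=\epsilon_i^{(k)}$ has a density $h\ge g$. Put $\omega=g(\epsilon)/h(\epsilon)\in[0,1]$, with $0/0=0$, and
$$\ell_{ik}(u)=\int_0^u\big[\omega1\{\epsilon\le t\}+(1-\omega)1\{\epsilon\le0\}-\tau_k\big]\,dt .$$
This is a weighted average of the convex function $\rho_{\tau_k}(\epsilon-u)-\rho_{\tau_k}(\epsilon)$ and its tangent at zero, so it is convex and lies below that function. The integrand lies in $[-\tau_k,1-\tau_k]$ and has mean
$$E\big[\omega(1\{\epsilon\le t\}-1\{\epsilon\le0\})\big]=\int_0^tg=\varphi'(t).$$
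Thus $\ell_{ik}(u)$ lies in a fixed interval of length $|u|$ and has mean $\varphi(u)$. Set
$$L_k(\delta)=\frac1n\sum_i\ell_{ik}(x_i^T\delta)\le D_k(\delta),\qquad Q(\delta)=EL_k(\delta)=\frac1n\sum_i\varphi(x_i^T\delta).$$

**Step 2. Lattice points.** Let $\theta=6\mu/\underline f$ and
$$\psi(z)=\frac{\underline f}{36}\|z\|_X^2+3\mu\|z\|_1 .$$
Take $z\in\theta\mathbb Z^p$ with $\|z\|_1=m\theta$, $m\ge1$. The inequality $(a+b)^2\ge4ab$ gives $\psi(z)^2\ge2m\mu^2\|z\|_X^2$. By Hoeffding's inequality,
$$\mathbb P\big(|L_k(z)-Q(z)|>\psi(z)\big)\le2p^{-4m}.$$
(If $Xz=0$, there is no deviation.) There are at most $(2p)^m$ such $z$, since $z/\theta$ is a sum of $m$ signed coordinate vectors. Hence, outside an event of probability at most $2K\sum_{m\ge1}(2/p^3)^m\le8K/p^3\le1/p$,
$$|L_k(z)-Q(z)|\le\psi(z)\quad\text{for all }k\text{ and all }z\in\theta\mathbb Z^p. \tag{S.2}$$

**Step 3. Reflection.** Fix data satisfying (S.2) and any $\delta\in\mathbb R^p$. Round each $\delta_j$ independently to one of the two adjacent multiples of $\theta$, preserving its mean. Call the result $Z$, let $Z'$ be an independent copy, and put $U=2Z-Z'\in\theta\mathbb Z^p$. From here on, $E$ refers to the rounding only.

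Since $Z$ is the midpoint of $\delta$ and $E(U\mid Z)$, convexity and Jensen's inequality give $2L_k(Z)\le L_k(\delta)+E\{L_k(U)\mid Z\}$. Averaging proves (1.1), and (S.2) then yields
$$L_k(\delta)\ge\{2EQ(Z)-EQ(U)\}-\{2E\psi(Z)+E\psi(U)\}. \tag{S.3}$$

Rounding does not reverse signs, so $E\|Z\|_1=\|\delta\|_1$ and $E\|U\|_1\le3\|\delta\|_1$. If $a_j$ is the remainder of $|\delta_j|$ modulo $\theta$, then $\operatorname{Var}Z_j=a_j(\theta-a_j)\le\theta|\delta_j|$. Independence and column normalization give
$$V:=E\|Z-\delta\|_X^2=\sum_j\operatorname{Var}Z_j\le\theta\|\delta\|_1,\qquad E\|U-\delta\|_X^2=5V.$$
Both $Z$ and $U$ have mean $\delta$. Expanding about $\delta$ and using $0\le\varphi''\le\underline f$, we get
$$2EQ(Z)-EQ(U)\ge Q(\delta)-\tfrac52\underline fV,$$
$$2E\psi(Z)+E\psi(U)\le\frac{\underline f}{36}\big(3\|\delta\|_X^2+7V\big)+15\mu\|\delta\|_1 .$$
Since $\underline fV\le6\mu\|\delta\|_1$ and $15+7/6+15<32$, (S.3) becomes
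$$L_k(\delta)\ge Q(\delta)-\frac{\underline f}{12}\|\delta\|_X^2-32\mu\|\delta\|_1 .$$
Now (3.1) follows from (S.1) and $D_k\ge L_k$. ∎

### S2. Proof of Theorem 1

Work on the intersection of $\mathcal E_\eta$ with the event of Lemma 1, and let $\delta^{(k)}=\hat\beta^{(k)}-\beta(\tau_k)$. Each $\beta(\tau_k)$ is then feasible, and $D_k(\delta^{(k)})\le\eta$.

**Step 1. The cone.** Fix $k$, and write $\delta=\delta^{(k)}$ and $T=T^{(k)}$. Replacing only $\hat\beta^{(k)}$ by $\beta(\tau_k)$ preserves feasibility and changes the second sum in (2.1), including its factor $\lambda$, by at most $2\lambda W\|\delta\|_1/d$. By optimality,
$$W_2\|\delta_{T^c}\|_1-W_1\|\delta_T\|_1\le2\lambda W\|\delta\|_1/d .$$
Condition 2 makes $W_2-2\lambda W/d$ positive, so $\|\delta_{T^c}\|_1\le c_0\|\delta_T\|_1$. This remains true when $T$ is replaced by the set $J$ of the $s_0$ largest coordinates of $\delta$ in absolute value. Moreover,
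$$\|\delta_{J^c}\|_2^2\le\frac{\|\delta_J\|_1}{s_0}\,\|\delta_{J^c}\|_1\le c_0\|\delta_J\|_2^2 .$$
The RE condition therefore gives
$$\|\delta\|_1\le\frac{(1+c_0)\sqrt{s_0}}{\kappa}\|\delta\|_X,\qquad\|\delta\|_2\le\frac{\sqrt{1+c_0}}{\kappa}\|\delta\|_X. \tag{S.4}$$

**Step 2. The estimation error.** Put $A=32(1+c_0)\sqrt{s_0}\,\mu/\kappa$ and $R=3\underline fq/(2\overline f)$. Condition 3′ and the restriction on $\eta$ say exactly that
$$A\le\underline fR/24,\qquad \eta<\underline fR^2/8 .$$
Let $u$ be a positive multiple of $\delta$ with $t=\|u\|_X\le R$. By Lemma 1, RNI, and (S.4),
$$D_k(u)\ge\frac{5\underline f}{12}t^2-\frac{\overline f}{6q}t^3-At\ge\frac{\underline f}{6}t^2-At. \tag{S.5}$$
At $t=R$, the right side is at least $\underline fR^2/8>\eta$. But $D_k\le\eta$ on the segment from $0$ to $\delta$, by convexity. Hence $\|\delta\|_X<R$, and (S.5) applies to $u=\delta$. Solving $\underline ft^2/6-At\le\eta$ gives
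$$\|\delta\|_X\le6A/\underline f+\sqrt{6\eta/\underline f}.$$
By (S.4), $\|\delta\|_2\le\Delta$.

**Step 3. Spurious coefficients and jumps.** Compare (2.1) at the estimator and at the true coefficients. The triangle inequality gives
$$W_2(S_1+S_2)\le W_1\left\{\sum_{k}\|\delta^{(k)}_{T^{(k)}}\|_1+\frac\lambda d\sum_{k\ge2}\|(\delta^{(k)}-\delta^{(k-1)})_{B^{(k)}}\|_1\right\}.$$
Here $|T^{(k)}|\le s_0$, $|B^{(k)}|\le2s_0$, and $\lambda/d\le0.4W_2/W\le0.4$. By Cauchy–Schwarz, the expression in braces is at most $(1+0.8\sqrt2)K\sqrt{s_0}\,\Delta\le3K\sqrt{s_0}\,\Delta$. This proves (3.2).

Finally, $k(2s_0,c_0)\le\kappa\le1$, where the last inequality follows by testing a coordinate vector. Thus
$$3\Delta\le\frac{(1+c_0)^2}{\kappa^2\sqrt{\underline f}}\left(\frac{576}{\sqrt{\underline f}}+8\right)\sqrt{s_0\mu^2+\eta}\ \le\ \xi_1\sqrt{s_0\mu^2+\eta},$$
because the factor in parentheses is $4C_1$. This gives (3.3) and (3.4). ∎

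### S3. Verification of the examples

This section is not used in the proof of Theorem 1.

**The design.** By maximality, every $\zeta\in\{-1,1\}^m$ has $|\zeta^THe_j|>m/100$ for some $j$. Hoeffding's inequality for a uniformly random $\zeta$ then shows that $H$ has at least $e^{m/20000}/2$ columns. It has at most $2^m$.

If $|J|\le2$ and $\|\delta_{J^c}\|_1\le\|\delta_J\|_1$, then $\|\delta\|_1^2\le8\|\delta_J\|_2^2$. Hence
$$\|\delta\|_X^2\ge\|\delta\|_2^2-\|\delta\|_1^2/100\ge0.92\|\delta_J\|_2^2,$$
$$\|X\delta\|_\infty\le\sqrt{n/m}\,\|\delta\|_1\le3\sqrt{n/m}\,\|\delta\|_X .$$
So $k^2(2,1)\ge0.92$ and $q(2,1)\ge\sqrt{m/n}/3\ge\mu/3$. Condition 1 holds with $\overline f=1$, and with $\underline f=0.001/\sqrt{2\pi}$ in Example 1 and $\underline f=1/(\sigma\sqrt{2\pi})$ in Example 2. The value $\eta=n^{-2}$ is admissible for large $n$.

**Example 1.** Let $\zeta_i=\operatorname{sign}(\epsilon_i)$ for $i\le m$, and let $N$ count the $i\le m$ with $|\epsilon_i|<n^2$. Choose $\gamma=\pm be_j/2$ with $\zeta^TH\gamma>bm/200$. For large $n$, $|x_i^T(\gamma-be_1)|\le1.5b\sqrt{n/m}\le n^2$. The inequality
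$$|\epsilon-u|-|\epsilon|\le-u\operatorname{sign}(\epsilon)+2|u|1\{|\epsilon|<|u|\}$$
then gives
$$2nD_1(\gamma-be_1)\le b\sqrt{n/m}\,\big(\zeta^THe_1-m/200+3N\big).$$
In probability, $\zeta^THe_1/m\to0$ and $N/m\to0.001$. Thus $\gamma$ is feasible with probability tending to one. In that case $\|\hat\beta^{(1)}\|_1\le b/2$, so the error is at least $b/2=n/2$.

**Example 2.** Suppose $x_{i1}\epsilon_i\le-b$ for at least half of the indices. At these indices $|y_i|=|\epsilon_i|-b$, and elsewhere $|y_i|\le|\epsilon_i|+b$. Zero is then feasible, so $\hat\beta^{(1)}=0$ and the error is $b$.

The normal approximation to this binomial count has error $O(n^{-1/2})$ by the Berry–Esseen theorem. The event therefore has probability
$$1-\Phi\Big((1+o(1))\sqrt{2(\log n)/\pi}\Big)+O(n^{-1/2})=n^{-1/\pi+o(1)},$$
which exceeds $1/n$ for large $n$. Since $\log p=2\log n$, (3.3) forces $\xi_1\ge\sigma/2$. On the other hand, $\xi_1\le C\sqrt\sigma\,(1+C_1)$ for an absolute $C$. Hence $1+C_1\ge c\,\underline f^{-1/2}$. ∎

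## References

Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen*. Tampere.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics* **39**, 82–130.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

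Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Park, S., He, X. and Zhou, S. (2017). Dantzig-type penalization for multiple quantile regression with high dimensional covariates. *Statistica Sinica* **27**, 1619–1638.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory* **59**, 3434–3447.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics* **36**, 614–645.

Wang, L. (2013). The $L_1$ penalized LAD estimator for high dimensional linear regression. *Journal of Multivariate Analysis* **120**, 135–151.
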